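\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\D}{\mathcal D}
\newcommand{\Sb}{\mathcal S_d^s(R)}
\newcommand{\Ub}{\overline U}
\newcommand{\qh}{\widehat q}
\DeclareMathOperator{\var}{var}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{An Elementary Power Analysis of Kernel Tests\\ based on Incomplete $U$-statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the power guarantees of Schrab, Kim, Guedj and Gretton (2022) for wild bootstrap tests based on incomplete $U$-statistics. It covers their two-sample, independence and goodness-of-fit tests, for every design, with a fixed bandwidth or with aggregation. In all three cases the kernel of the $U$-statistic is an inner product, so one application of the Cauchy--Schwarz inequality replaces three separate variance calculations. We bound the tail of a bootstrapped statistic by averaging out one sign at a time, and we handle the Monte Carlo threshold by Markov's inequality. No use is made of hypercontractivity, decoupling or the Dvoretzky--Kiefer--Wolfowitz inequality. The resulting power conditions have explicit absolute constants, and the fixed-bandwidth test of level $\alpha$ needs only $1/\alpha-1$ bootstrap draws.
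\end{abstract}

\section{Introduction}

Tests based on the Maximum Mean Discrepancy (MMD), the Hilbert--Schmidt Independence Criterion (HSIC) and the Kernel Stein Discrepancy (KSD) take time quadratic in the sample size $N$. Keeping only $L$ terms of the statistic lowers this cost, and it is natural to ask how much power is lost. The main theorem of \citet[Theorem 1]{agginc} shows that the guarantees for the quadratic-time tests remain true with $L/N$ in place of $N$. Their Theorem 2 extends this to tests which aggregate several bandwidths. In this paper, we prove both theorems from first principles.

\textbf{Related work: power of kernel tests.}
The original proof follows the scheme of \citet{fromont}, \citet{albert} and \citet{mmdagg,ksdagg}. It combines variance formulas of \citet{lee}, a bound on the first Hoeffding projection which is proved separately for each testing problem, a chaos inequality derived from hypercontractivity \citep[Corollary 3.2.6]{pena}, the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality, and an estimate of the smoothing bias. \citet{unified} surveys this theory. For permutation tests, \citet[Theorem 1]{cheap} give a finite-variance power condition which applies from $1/\alpha-1$ permutations onwards and is polynomial in $1/\alpha$. The theorems considered here require a logarithmic dependence. \citet{hs} rederive the Sobolev rate of the quadratic-time MMD permutation test from their theory of spectral regularization.

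\textbf{Related work: tools.}
Variance bounds which are linear in the mean of the statistic are used by \citet{hsl} and \citet{hs}, and \citet[Theorem 6.1]{he} express the variance of a complete $U$-statistic through a mean embedding and a covariance operator. Our Lemma~\ref{lem:var} takes the same point of view. The tail bound in Lemma~\ref{lem:chaos} is classical up to constants \citep{hw}; see \citet{skorski} for a sharp form, obtained by coordinatewise comparison with Gaussians. Our proof of it is modelled on the inductive proof of Bonami's fourth moment lemma \citep[Section 9.1]{odonnell}. \citet{berrett} apply Markov's inequality to a count of resampled statistics, as we do. Bounding the discrepancy from below by a frequency cutoff is the approach of \citet[Theorem 4.1]{hs}, and the cutoff is already present in the bias bound of \citet{albert}. The reduction of the aggregated test to a single test, and the choice of bandwidths, follow \citet{albert} and \citet{mmdagg}.

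\textbf{Contributions and outline.}
In Section~\ref{sec:background}, we write the three statistics in terms of feature maps. In Section~\ref{sec:bounds}, we state a variance bound and a tail bound, each proved in a few lines. In Section~\ref{sec:fixed}, we combine them into one power condition for an arbitrary feature map, of which the main theorem is a consequence. Section~\ref{sec:agg} treats aggregation. Complete proofs are in Appendix~\ref{app:proofs}. Beyond basic Fourier analysis, the fixed-bandwidth theorem uses only the Markov and Cauchy--Schwarz inequalities and $\cosh x\le e^{x^2/2}$. The aggregated theorem also uses Hoeffding's bound for a binomial tail. We do not revisit the level of the tests, nor the separate result of \citet[Theorem 3]{agginc} on the permuted quadratic-time HSIC test.

\section{Background}
\label{sec:background}

Let $K_1,\dots,K_d\in L^1(\R)\cap L^2(\R)$ be positive definite functions with integral $1$.\footnote{Characteristic kernels are positive definite by definition. A measurable positive definite function agrees almost everywhere with a continuous one, and the data have densities, so we may take the $K_i$ continuous. The Hilbert spaces below are then separable.} For $\lambda\in(0,\infty)^d$, set
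\[
\kappa(u)\coloneqq\prod_{i=1}^dK_i(u_i),\qquad
k_\lambda(x,y)\coloneqq\prod_{i=1}^d\frac1{\lambda_i}K_i\Big(\frac{x_i-y_i}{\lambda_i}\Big),\qquad
\varphi(x)\coloneqq k_\lambda(x,\cdot),
\]
so that $k_\lambda(x,y)=\langle\varphi(x),\varphi(y)\rangle$ in the reproducing kernel Hilbert space of $k_\lambda$. Each of the three problems asks whether two densities $p$ and $q$ on $\R^d$ are equal. In each, the data are arranged into i.i.d.\ blocks $W_1,\dots,W_n$ with $n\le N$, and the kernel of the $U$-statistic has the form
\[
h_\lambda(w,w')=\langle\Phi(w),\Phi(w')\rangle,\qquad \E\|\Phi(W_1)\|^2<\infty .
\]
Expanding this inner product for the maps $\Phi$ below gives the kernels $h^{\mathrm{MMD}}$, $h^{\mathrm{HSIC}}$ and $h^{\mathrm{KSD}}$ of \citet{agginc}.

\textbf{Two-sample testing.}
We observe independent samples $(X_i)$ from $p$ and $(Y_i)$ from $q$, the smaller of which has size $N$. Here $n=N$, $W_i=(X_i,Y_i)$ and
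\[
\Phi(x,y)\coloneqq\varphi(x)-\varphi(y).
\]

\textbf{Independence testing.}
We observe $N$ pairs $Z_i=(X_i,Y_i)$ with joint density $p$ on $\R^{d_x}\times\R^{d_y}=\R^d$, and $q$ is the product of the marginals. The kernel $k_\lambda$ is the product of a kernel on $\R^{d_x}$ and a kernel on $\R^{d_y}$. Here $n=\lfloor N/2\rfloor$, $W_i=(Z_i,Z_{i+n})$ and
\[
\Phi\big((x,y),(x',y')\big)\coloneqq\tfrac12\big(\varphi(x,y)+\varphi(x',y')-\varphi(x,y')-\varphi(x',y)\big).
\]

\textbf{Goodness-of-fit testing.}
We observe $W_1,\dots,W_N$ from $q$, and $p$ is the model. Here $n=N$ and $\Phi$ is the Stein feature map \citep{chwialkowski,liu},
\[
\Phi(z)\coloneqq\nabla\log p(z)\,\varphi(z)+\nabla\varphi(z),
\]
which has $d$ components. We keep the conditions under which \citet[Section 2 and Appendix B]{agginc} define the KSD. Namely, the derivatives exist, $\E h_\lambda(W_1,W_1)<\infty$, the kernel $h_\lambda$ is integrable against products of $p$ and $q$, and Stein's identity $\int h_\lambda(x,\cdot)p(x)\,dx=0$ holds.

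\textbf{Incomplete $U$-statistics.}
A \emph{design} $\D$ is a set of $L\ge1$ ordered pairs of distinct indices in $\{1,\dots,n\}$. The statistic and its wild bootstrapped version are
\[
\Ub_\lambda\coloneqq\frac1L\sum_{(i,j)\in\D}h_\lambda(W_i,W_j),\qquad
\Ub^\epsilon_\lambda\coloneqq\frac1L\sum_{(i,j)\in\D}\epsilon_i\epsilon_j\,h_\lambda(W_i,W_j),
\]
where the $\epsilon_i$ are independent uniform signs, independent of the data. We treat $\D$ as fixed. Our guarantees depend on $\D$ only through $L$, so by conditioning they also hold for a random design of size $L$ drawn independently of everything else.

\section{Variance and tail bounds for incomplete $U$-statistics}
\label{sec:bounds}

In this section, $\Phi$ is any measurable map into a separable Hilbert space with $\E\|\Phi(W_1)\|^2<\infty$, and we drop the subscript $\lambda$. The distribution of the data will enter through only two numbers,
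\[
\theta\coloneqq\E\,h(W_1,W_2)=\E\,\Ub
\qquad\text{and}\qquad
\sigma\coloneqq\big(\E\,h(W_1,W_2)^2\big)^{1/2}.
\]
For a general kernel, a useful variance bound involves a third number, the variance of the first Hoeffding projection. For an inner product kernel that variance is at most $\sigma\theta$, which gives the following.

\begin{lemma}
\label{lem:var}
For every design, $\var(\Ub)\le(4N\sigma\theta+2\sigma^2)/L$.
\end{lemma}

Lemma~\ref{lem:var} is proved in Appendix~\ref{proof:var}. Given the data, $\Ub^\epsilon$ is a quadratic form $Q=\sum_{i<j}a_{ij}\epsilon_i\epsilon_j$ in the signs. For such a form, write $\|Q\|\coloneqq(\sum_{i<j}a_{ij}^2)^{1/2}$.

\begin{lemma}
\label{lem:chaos}
If $\|Q\|\le1/3$, then $\E\,e^Q\le e^{\|Q\|}$. Consequently, for every $Q$ and every $t\ge0$,
\[
\PP\big(Q>t\|Q\|\big)\le e^{(1-t)/3}.
\]
\end{lemma}

The proof, in Appendix~\ref{proof:chaos}, averages out the last sign. This produces a quadratic form in one fewer variable and a multiplicative factor, and the decrease of the norm pays for the factor.

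\section{Power of kernel tests with a fixed bandwidth}
\label{sec:fixed}

Let $U^1_\lambda,\dots,U^{B_1}_\lambda$ be copies of $\Ub^\epsilon_\lambda$ computed from the same data with independent signs. Let $\qh^{\,\lambda}_{1-\alpha}$ be the $\lceil(1-\alpha)(B_1+1)\rceil$-th smallest of the $B_1+1$ values $U^1_\lambda,\dots,U^{B_1}_\lambda,\Ub_\lambda$.\footnote{\citet{agginc} also use the rank $\lceil(1-\alpha)B_1\rceil$. All our proofs hold as written for either rank.} The test $\Delta^\lambda_\alpha$ equals $1$, and rejects the null, when $\Ub_\lambda>\qh^{\,\lambda}_{1-\alpha}$. The next statement, proved in Appendix~\ref{proof:power}, holds in the general setting of Section~\ref{sec:bounds}.

\begin{proposition}
\label{prop:power}
Let $\alpha\in(0,e^{-1})$, $\beta\in(0,1)$ and $B_1\ge1/\alpha-1$. If $\theta>0$ and
\[
\theta\ \ge\ 40\,\frac NL\,\frac{\ln(1/\alpha)}{\beta}\,\sigma,
\]
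then $\PP(\Ub\le\qh_{1-\alpha})\le\beta$.
\end{proposition}

It remains to evaluate $\theta$ and $\sigma$ for the three tests. We denote them by $\theta_\lambda$ and $\sigma_{2,\lambda}$, the latter being the notation of \citet{agginc}. Set $\psi\coloneqq p-q$ and $(T_\lambda f)(x)\coloneqq\int\mathcal K_\lambda(x,y)f(y)\,dy$, where $\mathcal K_\lambda=k_\lambda$ for MMD and HSIC, and $\mathcal K_\lambda=h_\lambda$ for KSD. With $\widehat f(\xi)\coloneqq\int f(x)e^{-ix^\top\xi}dx$, the Sobolev ball of smoothness $s>0$ and radius $R>0$ is
\[
\Sb\coloneqq\Big\{f\in L^1(\R^d)\cap L^2(\R^d):\int\|\xi\|_2^{2s}\,|\widehat f(\xi)|^2\,d\xi\le(2\pi)^dR^2\Big\}.
\]

\begin{lemma}
\label{lem:kernels}
Suppose that $\max(\|p\|_\infty,\|q\|_\infty)\le M$.

(a) For all three tests, $2\theta_\lambda=2\int\psi\,T_\lambda\psi\ge\|\psi\|_2^2-\|\psi-T_\lambda\psi\|_2^2$.

(b) For MMD and HSIC, $\sigma_{2,\lambda}\le4\sqrt M\,\|\kappa\|_2/\sqrt{\lambda_1\cdots\lambda_d}$.

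(c) For MMD and HSIC, if $\psi\in\Sb$ and $\lambda=(\rho,\dots,\rho)$, then $2\theta_\lambda\ge\|\psi\|_2^2-R^2(\rho/c)^{2s}$, where $c>0$ depends only on $\kappa$.
\end{lemma}

Lemma~\ref{lem:kernels} is proved in Appendix~\ref{proof:kernels}. The \emph{uniform separation rate} of a test over $\Sb$ is the smallest $t$ such that its type II error is at most $\beta$ for all $p,q$ bounded by $M$ with $\psi\in\Sb$ and $\|\psi\|_2>t$. As in the original paper, the rates we obtain are upper bounds on this quantity. Constants hidden in $\lesssim$ may depend on $M,\kappa,d,s,R,\alpha,\beta$, but not on $N$, $\D$ or $\lambda$. We can now state the main theorem.

\begin{theorem}[{\citealp[Theorem 1]{agginc}}]
\label{thm:fixed}
Under the assumptions of Appendix~\ref{assump:fixed}, the following hold.

(i) For MMD, HSIC and KSD, and any $\lambda\in(0,\infty)^d$, we have $\PP(\Delta^\lambda_\alpha=0)\le\beta$ whenever
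\[
\|p-q\|_2^2\ \ge\ \|(p-q)-T_\lambda(p-q)\|_2^2+80\,\frac NL\,\frac{\ln(1/\alpha)}\beta\,\sigma_{2,\lambda}.
\]
For MMD and HSIC, $\sigma_{2,\lambda}\lesssim1/\sqrt{\lambda_1\cdots\lambda_d}$.

(ii) Let $s>0$, $R>0$ and $\lambda^*_i\coloneqq(N/L)^{2/(4s+d)}$ for $i=1,\dots,d$. For MMD and HSIC, the uniform separation rate of $\Delta^{\lambda^*}_\alpha$ over $\Sb$ is $\lesssim(L/N)^{-2s/(4s+d)}$.
\end{theorem}

The proof, in Appendix~\ref{proof:fixed}, consists of substituting Lemma~\ref{lem:kernels} into Proposition~\ref{prop:power}.

\section{Power of aggregated kernel tests}
\label{sec:agg}

Let $\Lambda$ be a finite set of bandwidths, with positive weights $w_\lambda$ summing to at most $1$. Compute further bootstrapped statistics $\widetilde U^1_\lambda,\dots,\widetilde U^{B_2}_\lambda$ from $B_2$ new sign vectors, and define the nondecreasing function
\[
F(u)\coloneqq\frac1{B_2}\,\#\big\{b\le B_2:\ \widetilde U^b_\lambda>\qh^{\,\lambda}_{1-uw_\lambda}\text{ for some }\lambda\in\Lambda\big\}.
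\]
The correction $u_\alpha$ approximates $\sup\{u:F(u)\le\alpha\}$ by $B_3$ steps of bisection, started from the interval $[0,\min_\lambda w_\lambda^{-1}]$. At each step the midpoint $u$ replaces the left endpoint if $F(u)\le\alpha$, and the right endpoint otherwise. The final left endpoint is $u_\alpha$. The aggregated test $\Delta^\Lambda_\alpha$ rejects when $\Ub_\lambda>\qh^{\,\lambda}_{1-u_\alpha w_\lambda}$ for some $\lambda\in\Lambda$. To apply Proposition~\ref{prop:power}, we only need to know that $u_\alpha$ is rarely small.

\begin{lemma}
\label{lem:correction}
Under the assumptions of Appendix~\ref{assump:agg}, $\PP(u_\alpha<\alpha/12)\le3\beta/4$.
\end{lemma}

\begin{theorem}[{\citealp[Theorem 2]{agginc}}]
\label{thm:agg}
Under the assumptions of Appendix~\ref{assump:agg}, the following hold.

(i) For MMD, HSIC and KSD, we have $\PP(\Delta^\Lambda_\alpha=0)\le\beta$ whenever
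\[
\|p-q\|_2^2\ \ge\ \min_{\lambda\in\Lambda}\bigg(\|(p-q)-T_\lambda(p-q)\|_2^2+1120\,\frac NL\,\frac{\ln\big(1/(\alpha w_\lambda)\big)}\beta\,\sigma_{2,\lambda}\bigg).
\]

(ii) Let\,\footnote{The original statement asks for $L>N$, so that $\ln\ln(L/N)$ exists. Its collection $\Lambda$ is, however, defined only for $L/N>e$, and its rate degenerates to zero as $L/N$ decreases to $e$. We therefore keep $\ln\ln(L/N)$ away from zero. Any constant larger than $e$ can replace $3$.} $L\ge3N$, set $y\coloneqq(L/N)/\ln\ln(L/N)$, and take
\[
\Lambda\coloneqq\Big\{(2^{-\ell},\dots,2^{-\ell}):\ \ell=1,\dots,\big\lceil\tfrac2d\log_2y\big\rceil\Big\},\qquad w_\lambda\coloneqq\frac6{\pi^2\ell^2}.
\]
For MMD and HSIC, and for every $s>0$ and $R>0$, the uniform separation rate of $\Delta^\Lambda_\alpha$ over $\Sb$ is $\lesssim y^{-2s/(4s+d)}$.
\end{theorem}

Lemma~\ref{lem:correction} and Theorem~\ref{thm:agg} are proved in Appendices~\ref{proof:correction} and~\ref{proof:agg}.

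\appendix

\section{Assumptions}

\subsection{Assumptions for Theorem~\ref{thm:fixed}}
\label{assump:fixed}
\begin{itemize}
\item $\max(\|p\|_\infty,\|q\|_\infty)\le M$, $\alpha\in(0,e^{-1})$ and $\beta\in(0,1)$.
\item $B_1\ge1/\alpha-1$.
\item In part (i), $\sigma_{2,\lambda}>0$.
\end{itemize}

\subsection{Assumptions for Theorem~\ref{thm:agg}}
\label{assump:agg}
\begin{itemize}
\item $\max(\|p\|_\infty,\|q\|_\infty)\le M$, $\alpha\in(0,e^{-1})$ and $\beta\in(0,1)$.
\item $B_1\ge12\ln(8/\beta)/(\alpha w_\lambda)^2$ for all $\lambda\in\Lambda$.
\item $B_2\ge8\ln(2/\beta)/\alpha^2$ and $B_3\ge\log_2\big(4\min_\lambda w_\lambda^{-1}/\alpha\big)$.
\item In part (i), $\sigma_{2,\lambda}>0$ for all $\lambda\in\Lambda$.
\end{itemize}

\section{Discussions}

\textbf{Comparison with \citet{agginc}.}
Their assumptions imply ours. In particular, they ask for $\sigma_{2,\lambda}\gtrsim1$, and for $B_1\ge3(\ln(8/\beta)+\alpha(1-\alpha))/\alpha^2$ in Theorem~\ref{thm:fixed}. Three steps of their argument are no longer needed. The first is to bound the variance of the first Hoeffding projection by a multiple of $\|T_\lambda\psi\|_2^2$, for each problem in turn, and to cancel that term against part of the mean. Our bound $\sigma\theta$ is cruder for small bandwidths, but its contribution to the power condition is of order $N\sigma/(L\beta)$, which the theorem allows in any case. The second is to compare the Monte Carlo quantile of the single test with the exact one through the DKW inequality. Markov's inequality suffices, because the resulting factor $\ln(6/(\alpha\beta))/\sqrt\beta$ is at most $3\ln(1/\alpha)/\beta$. The third is to estimate $\|\psi-T_\lambda\psi\|_2$ over Sobolev balls, which the lower bound on $\theta_\lambda$ bypasses. Finally, the chaos inequality which they quote is proved here.

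\textbf{Evenly spread designs.}
Our proofs use only two properties of the number $N$: that $L\le N^2$, and that each index lies in at most $2N$ pairs of $\D$. Any other number with these properties can replace $N$ throughout. For the design $\{(i,j):0<j-i\le J\}$ with $J<n$, used in the experiments of \citet{agginc}, each index lies in at most $2J$ pairs and $L\ge J^2/2$. So $\sqrt{2L}$ is such a number. With bandwidths $(2/L)^{1/(4s+d)}$, Theorem~\ref{thm:fixed}~(ii) then gives the rate $L^{-s/(4s+d)}$. This is the rate of a complete test on $\sqrt L$ observations, and it tends to zero even for linear-time designs.

\section{Proofs}
\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:var}}
\label{proof:var}

Let $m\coloneqq\E\,\Phi(W)$ and $\Sigma\coloneqq\E[\Phi(W)\otimes\Phi(W)]$, where $W,W',W''$ are independent copies of $W_1$. By independence, $\theta=\|m\|^2$ and $\sigma^2=\|\Sigma\|^2$. The Cauchy--Schwarz inequality in the tensor product space gives
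\[
\E\big[h(W,W')h(W,W'')\big]=\E\langle\Phi(W),m\rangle^2=\langle\Sigma,m\otimes m\rangle\le\sigma\theta.
\]
Now expand $L^2\var(\Ub)$ as a sum of covariances, and fix one of the $L$ pairs of $\D$. Each index lies in at most $2N$ pairs, so at most $4N$ pairs share exactly one index with the fixed pair. By the display, each of them contributes at most $\sigma\theta$. At most two pairs share both indices with it, and each contributes at most $\sigma^2$. The other covariances vanish. \qed

\subsection{Proof of Lemma~\ref{lem:chaos}}
\label{proof:chaos}

We use induction on the number $n$ of signs. The claim is trivial if $Q=0$, and in particular if $n=1$. Let $A\coloneqq\|Q\|\in(0,1/3]$. Write $Q=Q_0+\epsilon_nS$, where $S\coloneqq\sum_{i<n}a_{in}\epsilon_i$ and $Q_0$ does not involve $\epsilon_n$. With $v\coloneqq\sum_{i<n}a_{in}^2$, we have
\[
\frac{S^2}2=\frac v2+Q_1,\qquad Q_1\coloneqq\sum_{i<j<n}a_{in}a_{jn}\epsilon_i\epsilon_j.
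\]
Here $\|Q_1\|\le v$ and $\|Q_0\|=\sqrt{A^2-v}\le A-v/(2A)\le A-3v/2$. Hence $\|Q_0+Q_1\|\le A-v/2\le1/3$, and the induction hypothesis applies to $Q_0+Q_1$. Averaging over $\epsilon_n$ and using $\cosh S\le e^{S^2/2}$, we get
\[
\E\,e^Q=\E\big[e^{Q_0}\cosh S\big]\le e^{v/2}\,\E\,e^{Q_0+Q_1}\le e^{v/2}e^{A-v/2}=e^A.
\]
The tail bound is trivial if $Q=0$. Otherwise, apply Markov's inequality to $\exp\big(Q/(3\|Q\|)\big)$. \qed

\subsection{Proof of Proposition~\ref{prop:power}}
\label{proof:power}

Let $t\coloneqq3\ln(6/(\alpha\beta))$ and $A\coloneqq\|\Ub^\epsilon\|$, which is a function of the data. If $\Ub\le\qh_{1-\alpha}$, then at least $\lfloor\alpha(B_1+1)\rfloor$ of the values $U^1,\dots,U^{B_1}$ are $\ge\Ub$. This number is at least $\alpha B_1/2$, because $\alpha(B_1+1)\ge1$. So one of the following two events occurs:
\[
E_1\coloneqq\big\{\#\{b\le B_1:U^b>tA\}\ge\alpha B_1/2\big\},\qquad E_2\coloneqq\{\Ub\le tA\}.
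\]
By Markov's inequality, and Lemma~\ref{lem:chaos} applied conditionally on the data,
\[
\PP(E_1)\le\frac2\alpha\,\PP(U^1>tA)\le\frac2\alpha\,e^{(1-t)/3}=\frac{e^{1/3}\beta}3\le\frac\beta2.
\]

Set $r\coloneqq N\sigma/L$, so that $\sigma^2/L\le r^2$ because $L\le N^2$. Lemma~\ref{lem:var} gives $\var(\Ub)\le4r\theta+2r^2$. Each unordered pair occurs at most twice in $\D$, so $\E A^2\le2\sigma^2/L\le2r^2$. On $E_2$ we have $0<\theta\le(\theta-\Ub)+tA$, and so $\theta^2\le2(\theta-\Ub)^2+2t^2A^2$. By Markov's inequality,
\[
\PP(E_2)\le\frac{2\var(\Ub)+2t^2\,\E A^2}{\theta^2}\le8\,\frac r\theta+4(1+t^2)\frac{r^2}{\theta^2}.
\]
Let $a\coloneqq\ln(1/\alpha)\ge1$. By hypothesis, $r/\theta\le\beta/(40a)$. Also $\ln(6/\beta)\le2+2\ln(\beta^{-1/2})\le2\beta^{-1/2}$, so $t\le9a/\sqrt\beta$. Therefore $\PP(E_2)\le(8/40+4\cdot82/40^2)\beta\le\beta/2$. \qed

\subsection{Proof of Lemma~\ref{lem:kernels}}
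\label{proof:kernels}

For MMD and HSIC, the definitions in Section~\ref{sec:background} have the form $\Phi(W_1)=\sum_jc_j\varphi(V_j)$ with $\sum_j|c_j|=2$. Each $V_j$ has density $p$ or $q$. The coefficients of those with density $p$ sum to $1$, and the remaining coefficients sum to $-1$.

(a) For MMD and HSIC, it follows that $\E\,\Phi(W_1)=\int\varphi(x)\psi(x)\,dx$, whose squared norm is
\[
\theta_\lambda=\iint\mathcal K_\lambda(x,y)\psi(x)\psi(y)\,dx\,dy=\int\psi\,T_\lambda\psi.
\]
The same formula holds for KSD: on expanding $\psi=p-q$, the terms involving $p$ vanish by Stein's identity. To conclude, integrate the pointwise inequality $2\psi\,T_\lambda\psi\ge\psi^2-(\psi-T_\lambda\psi)^2$.

(b) If $V$ and $V'$ are independent with densities bounded by $M$, then $\E\,k_\lambda(V,V')^2\le M\|\kappa\|_2^2/(\lambda_1\cdots\lambda_d)$. Apply the triangle inequality in $L^2(\PP)$ to $h_\lambda(W_1,W_2)=\sum_{i,j}c_ic_jk_\lambda(V_i,V_j')$, where the $V_j'$ are formed from $W_2$.

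(c) The transform $\widehat\kappa$ is nonnegative by Bochner's theorem. It is continuous with $\widehat\kappa(0)=1$, so $\widehat\kappa\ge1/2$ on some ball $\{\|\xi\|_2\le c\}$. Thus $2\widehat\kappa(\xi)\ge1-(\|\xi\|_2/c)^{2s}$ for all $\xi$. By Plancherel's theorem,
\[
2\theta_\lambda=\frac1{(2\pi)^d}\int2\widehat\kappa(\rho\xi)\,|\widehat\psi(\xi)|^2\,d\xi\ \ge\ \|\psi\|_2^2-R^2(\rho/c)^{2s},
\]
as claimed. \qed

\subsection{Proof of Theorem~\ref{thm:fixed}}
\label{proof:fixed}

(i) By Lemma~\ref{lem:kernels}~(a), the stated condition implies the hypotheses of Proposition~\ref{prop:power}. The bound on $\sigma_{2,\lambda}$ is Lemma~\ref{lem:kernels}~(b).

(ii) By Lemma~\ref{lem:kernels}~(b) and (c), Proposition~\ref{prop:power} applies to $\lambda=(\rho,\dots,\rho)$ as soon as
\begin{equation}
\label{eq:sobolev}
\|\psi\|_2^2\ \ge\ R^2(\rho/c)^{2s}+320\sqrt M\,\|\kappa\|_2\,\frac NL\,\frac{\ln(1/\alpha)}\beta\,\rho^{-d/2}.
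\end{equation}
For $\rho=(N/L)^{2/(4s+d)}$, both terms on the right are constant multiples of $(L/N)^{-4s/(4s+d)}$. \qed

\subsection{Proof of Lemma~\ref{lem:correction}}
\label{proof:correction}

If $F(\alpha/3)\le\alpha$, the right endpoint of the bisection interval stays above $\alpha/3$. The final interval has length at most $\alpha/4$, so $u_\alpha\ge\alpha/12$. It therefore suffices to bound $\PP(F(\alpha/3)>\alpha)$, which we do conditionally on the data.

For $\lambda\in\Lambda$, write $\delta\coloneqq\alpha w_\lambda$ and choose a quantile $\tau_\lambda$ with
\[
\PP(U^1_\lambda>\tau_\lambda)\le2\delta/3\le\PP(U^1_\lambda\ge\tau_\lambda).
\]
The count $S\coloneqq\#\{b\le B_1:U^b_\lambda\ge\tau_\lambda\}$ satisfies $\E\,2^{-S}\le(1-\delta/3)^{B_1}\le e^{-\delta B_1/3}$. If $\qh^{\,\lambda}_{1-\delta/3}<\tau_\lambda$, then $S\le1+\delta B_1/3$. By Markov's inequality, this has probability at most
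\[
2(2/e)^{\delta B_1/3}\le2e^{-\delta B_1/10}\le2(\beta/8)^{1/w_\lambda}\le w_\lambda\beta/4.
\]
The second step uses the assumption on $B_1$, and the last uses $(\beta/8)^{1/w-1}\le e^{1-1/w}\le w$ for $w\in(0,1]$. So with probability at least $1-\beta/4$, we have $\qh^{\,\lambda}_{1-\alpha w_\lambda/3}\ge\tau_\lambda$ for all $\lambda$.

On this event, $F(\alpha/3)$ is at most the proportion of $b\le B_2$ such that $\widetilde U^b_\lambda>\tau_\lambda$ for some $\lambda$. This proportion is an average of $B_2$ independent indicators, each with mean at most $2\alpha/3$. Such an average exceeds its mean by $\eta>0$ or more with probability at most $e^{-2B_2\eta^2}$ \citep[Theorem 1]{hoeffding}. So it exceeds $\alpha$ with probability at most $e^{-2B_2\alpha^2/9}\le\beta/2$. A union bound completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:agg}}
\label{proof:agg}

Fix $\lambda\in\Lambda$. If $u_\alpha\ge\alpha/12$ and $\Delta^\lambda_{\alpha w_\lambda/12}$ rejects, then $\Delta^\Lambda_\alpha$ rejects. Since $B_1\ge12/(\alpha w_\lambda)$, we can apply Proposition~\ref{prop:power} with $(\alpha w_\lambda/12,\,\beta/4)$ in place of $(\alpha,\beta)$. Note that $\ln(12/(\alpha w_\lambda))\le3.5\ln(1/(\alpha w_\lambda))$. Together with Lemma~\ref{lem:correction}, this shows that $\PP(\Delta^\Lambda_\alpha=0)\le\beta$ whenever $\theta_\lambda>0$ and
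\[
2\theta_\lambda\ \ge\ 1120\,\frac NL\,\frac{\ln\big(1/(\alpha w_\lambda)\big)}\beta\,\sigma_{2,\lambda}.
\]

(i) Apply this to a bandwidth attaining the minimum, and use Lemma~\ref{lem:kernels}~(a).

(ii) By Lemma~\ref{lem:kernels}~(b) and (c), it suffices that \eqref{eq:sobolev} hold for one $\lambda=(\rho,\dots,\rho)\in\Lambda$, with $14\ln(1/(\alpha w_\lambda))$ in place of $\ln(1/\alpha)$. As $L\ge3N$, we have $1<y\le11L/N$. Take $\rho=2^{-\ell}$ with $\ell\coloneqq\lceil\frac2{4s+d}\log_2y\rceil$. Then $\lambda\in\Lambda$ and
\[
\tfrac12\,y^{-2/(4s+d)}\le\rho\le y^{-2/(4s+d)},\qquad
\ln\frac1{\alpha w_\lambda}=\ln\frac{\pi^2\ell^2}{6\alpha}\lesssim\ln\ln(L/N).
\]
The right-hand side of the modified condition \eqref{eq:sobolev} is therefore $\lesssim\rho^{2s}+\rho^{-d/2}/y\lesssim y^{-4s/(4s+d)}$. \qed

\end{document}
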